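# Prefix-Tuning Reveals the Weights of Black-Box Transformers of Arbitrary Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Prefix-tuning adapts a frozen language model by inserting key–value pairs into its attention layers, so a provider could in principle offer it without releasing the weights. Lam, Wang and Zhou showed that someone who knows the weights can use a prefix to dictate the attention outputs. We ask the converse: *can someone who chooses prefixes, but sees only output tokens, recover the weights?* We prove that the answer is yes for pre-norm Transformers of any depth, under explicit conditions that hold for almost all weights. Greedy tokens alone give, in polynomial time, the attention matrices of every layer below the last, together with query access to each of their feed-forward maps. The feed-forward maps may be arbitrary bounded Lipschitz functions, and the model needs only logarithmically many bits of arithmetic precision. For rational weights and higher precision, SwiGLU maps are recovered exactly, with no genericity assumption on their neurons. Under further explicit conditions, sampled tokens give the whole model. The main tool is a prefix of length four that turns any attention head into a comparator for its own query.

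## 1 Introduction

Prefix-tuning (Li and Liang, 2021) specializes a large language model (LLM) without changing its weights. This makes it attractive for closed models: the provider keeps the weights, and the user uploads vectors for each layer. Services of this kind motivate black-box tuning methods (Sun et al., 2022).

Theory has concentrated on what a prefix can make a model do. Petrov et al. (2024b) proved universality for specially constructed weights and raised the possibility of security risks. Lam, Wang and Zhou (2026) treated given pretrained weights. Their attention matching overrides each head and prescribes its output, and they use it to attack a model through its key–value (KV) cache. That attack needs two capabilities: write access to the cache, and knowledge of the weights. We ask whether the first implies the second.

**Problem 1.** Given the outputs of a frozen Transformer under prefixes of one's choice, can one recover the Transformer in polynomial time?

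The recovery guarantees that we know of leave three gaps.

(i) **Depth.** Guarantees that tolerate noise or use discrete answers concern the output layer (Carlini et al., 2024) or one attention head (Bhattamishra et al., 2026).

(ii) **Output access.** Recovery of a multi-head layer (Kim and Kim, 2026) or a full block (Zheng et al., 2026) uses real-valued outputs of high precision.

(iii) **Genericity.** Identifiability results for deep attention, such as Konda (2026), concern generic weights.

Two recent preprints also attack multilayer models (arXiv:2612.10685; arXiv:2612.28787), and we do not claim the first such attack. To our knowledge, however, no earlier theorem combines arbitrary depth, token outputs and worst-case feed-forward weights.

In this work, we show that prefixes reduce the recovery of a deep Transformer to the recovery of single feed-forward maps. A large prefix value passes through all later layers almost unchanged, so it can carry one bit from any head to the output token. Bisection then reads the queries of that head, and known queries make attention matching possible without the weights. Each layer can therefore be examined separately, and errors do not accumulate with depth.

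Our contributions are as follows.

- Prefixes and greedy tokens give direct access to every layer below the last, in time polylogarithmic in the condition number and the accuracy (Theorem 2.1).
- SwiGLU layers are recovered exactly, whatever their feed-forward weights (Theorem 2.2).
- Under explicit conditioning assumptions, sampled tokens determine all weights in polynomial time (Theorem 2.3), including for grouped-query attention (Theorem 5.1).

The results are theoretical. We have not optimized the exponents or run experiments. Appendix E credits the techniques that we borrow.

## 2 Background

### 2.1 Transformer Notations

Let $\mathcal V=\{1,\dots,|\mathcal V|\}$ be the vocabulary. The Transformer $\mathcal T$ has $L\ge2$ layers, $H\ge2$ heads of dimension $d_h\ge2$, and width $d=Hd_h$. Norms are Euclidean or operator norms. We write $x\wedge y=xy^\top-yx^\top$, so that $\|x\wedge y\|$ is the area spanned by $x$ and $y$. Put
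$$N(x)=x/\sqrt{1+\|x\|^2}.$$
This is RMSNorm with its usual positive stabilizing constant, after rescaling the residual stream and absorbing the gains into the matrices that follow.

On a text $(\mathtt x_1,\dots,\mathtt x_n)$, the initial state $x_t^{(0)}=E_{\mathtt x_t}$ is a column of the embedding matrix $E$. In layer $l$, head $h$ computes
$$q_t^h=\Theta_tW_Q^hz_t,\qquad k_t^h=\Theta_tW_K^hz_t,\qquad v_t^h=W_V^hz_t,\qquad z_t=N(x_t^{(l-1)}).$$
The $\Theta_t$ are known orthogonal matrices, such as rotary position encodings. The head outputs $o_t^h$, defined below, are stacked into $o_t\in\mathbb R^d$, and
$$u_t^{(l)}=x_t^{(l-1)}+W_Oo_t,\qquad x_t^{(l)}=u_t^{(l)}+f_l(N(u_t^{(l)})).$$
We write $W_Q,W_K,W_V$ for the stacked $d\times d$ matrices and $W_O^h$ for the columns of $W_O$ belonging to head $h$. Layer indices are omitted when clear.

The output logits are $UN(x_n^{(L)})$. Without loss of generality each column of $U$ sums to zero. The map $f_l$ is **SwiGLU** of width $w$ if
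$$f_l(z)=\sum_{i=1}^w c_i\,\mathrm{silu}(a_i\cdot z)\,(b_i\cdot z),\qquad \mathrm{silu}(t)=\frac t{1+e^{-t}}.\tag{1}$$
The **size** $D$ is the largest of $L$, $d$, $|\mathcal V|$ and, where applicable, $w$. Throughout, $\mathrm{poly}$ denotes a polynomial with absolute degree and coefficients.

### 2.2 Prefix-Tuning

We use the KV-cache form of the generalized prefixes of Lam et al. Each head of each layer receives a possibly empty list of key–value pairs $(s_j,\tilde s_j)\in\mathbb R^{d_h}\times\mathbb R^{d_h}$. Its output is
$$o_t^h=\frac{\sum_je^{q_t^h\cdot s_j}\tilde s_j+\sum_{i\le t}e^{q_t^h\cdot k_i^h}v_i^h}{\sum_je^{q_t^h\cdot s_j}+Z_t^h},\qquad Z_t^h=\sum_{i\le t}e^{q_t^h\cdot k_i^h}.\tag{2}$$

A **call** submits a text and a prefix. Depending on the setting, it returns a **greedy token** (one of largest logit), a **sampled token** (drawn from the softmax of the logits), or the **logits**.

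The model has **round-off** $\tau$ if, in each call, an adversary may add an error of norm at most $\tau$ to every $u_t^{(l)}$, every $x_t^{(l)}$ and the logits.

An orthogonal change of basis in the residual stream affects no call. All recovery statements refer to the basis in which $W_O^{(1)}$ is symmetric positive definite, which exists by polar decomposition when this matrix is invertible.

### 2.3 Main Results

For $K\ge D$, call $\mathcal T$ **$K$-regular** if the following hold.

- **(R1)** All weight matrices have norm at most $K$. Each $f_l$ is bounded by $K$ and is $K$-Lipschitz on the closed unit ball.
- **(R2)** The $d$-th singular values of $E$, $U$ and every $W_Q,W_O$ are at least $1/K$. Within each column of each $UW_O$, the entries are at least $1/K$ apart.
- **(R3)** In the first layer, $|q_t^h\cdot k_i^h|\le\log K$ on texts of at most two tokens, and $\|q_1^h\wedge q_2^h\|\ge1/K$ on texts of two distinct tokens.
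- **(R4)** For all $F\in\mathbb R^{d\times d}$ and $\beta\in\mathbb R^d$,
$$\min_\lambda\|F-\lambda I\|+\|\beta\|\le K\max_{\mathtt a\in\mathcal V}\|(FE_{\mathtt a}+\beta)\wedge E_{\mathtt a}\|.$$

The separation in (R3) plays the role of the distinct-queries assumption of Lam et al., but is needed only in the first layer. Condition (R4) says that the only affine maps keeping each embedding on its own line through the origin are multiples of the identity. The keys, values and feed-forward maps are subject to upper bounds only.

Our algorithms know the dimensions, the $\Theta_t$ and the stated bounds. They succeed with probability at least $0.99$.

**Theorem 2.1.** *Let $\mathcal T$ be $K$-regular and $0<\varepsilon<1/2$. From greedy tokens, one can compute to within $\varepsilon$:*

*(a) the matrix $E$ and the matrices $W_Q,W_K,W_V,W_O$ of every layer $l<L$;*

*(b) the vector $f_l(z)$, for any requested $l<L$ and $\|z\|\le1$.*

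*From logits, one also obtains $U$ and the case $l=L$. The running time is $\mathrm{poly}(D,\log(K/\varepsilon))$. Each call uses at most two tokens, and at most four pairs per head in at most three layers. For an absolute constant $C$, the prefix vectors have norm at most $(K/\varepsilon)^C$, and round-off $(\varepsilon/K)^C$ is tolerated.*

Thus $O(\log(K/\varepsilon))$ bits of precision suffice inside the model, even though its Lipschitz constant can be exponential in $L$.

**Theorem 2.2.** *Let $\mathcal T$ be a $K$-regular SwiGLU Transformer whose weights are rationals of at most $\nu$ bits. In time $\mathrm{poly}(D,\nu,\log K)$, greedy tokens give exact descriptions of $E$ and of the attention matrices and feed-forward function of every layer $l<L$. In the same time, logits give a Transformer with exactly the logits of $\mathcal T$ on every text and prefix. Round-off $2^{-\mathrm{poly}(D,\nu,\log K)}$ is tolerated.*

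Theorem 2.2 allows any width, and neurons that are repeated, dependent or cancelling. To recover individual neurons at logarithmic precision, we add one condition.

- **(R5)** In every layer, $w\ge2$, the vectors $a_i,b_i,c_i$ have norm at most $K$, and $\|c_i\wedge c_j\|\ge1/K$ for $i\ne j$. The $d^2\times2w$ matrix $P$ with columns $a_i\otimes a_i$ and $a_i\otimes b_i+b_i\otimes a_i$ has $2w$-th singular value at least $1/K$.

**Theorem 2.3.** *Let $\mathcal T$ be a $K$-regular SwiGLU Transformer satisfying (R5).*

*(a) For the same layers and within the same bounds as in Theorem 2.1, one obtains every $a_i$ and $c_ib_i^\top$ to within $\varepsilon$, up to the order of the neurons.*

*(b) If the rows of $U$ have norm at most $\log K$, then sampled tokens give all weights of $\mathcal T$ in this sense, in time $\mathrm{poly}(K/\varepsilon)$.*

*(c) If in addition there is no round-off, then in the same time one obtains a Transformer whose logits are within $\varepsilon$ of those of $\mathcal T$ on every text of every length.*

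The conditions hold after a small random perturbation of any weights.

**Proposition 2.4.** *Suppose $|\mathcal V|\ge d+3$ and $2\le w\le d(d-3)/4$. Take any SwiGLU Transformer whose weight matrices have norm at most $K_0\ge D$. Add independent $\mathcal N(0,\sigma^2)$ noise to every entry, where $0<\sigma\le1$, and center $U$. Let $\Lambda$ be the largest absolute first-layer attention logit of the result on texts of at most two tokens. For $0<\eta<1/2$, conditions (R1)–(R5) hold with probability at least $1-\eta$ for*
$$K=\mathrm{poly}\big(K_0/(\sigma\eta)\big)+e^\Lambda.$$
*In particular, almost all weights satisfy them for some finite $K$.*

Appendix A shows that the greedy results fail without prefixes, and also if prefix values have a bound fixed in advance.

## 3 Attention Probing

### 3.1 Large Values Pass Through

Let $p_t^h$ be the part of (2) contributed by the prefix values, and stack these vectors into $p_t$.

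**Lemma 3.1.** *Even with round-off $\tau\le1$, both $u_t^{(l)}$ and $x_t^{(l)}$ lie within $4K^4$ of $\sum_{j\le l}W_O^{(j)}p_t^{(j)}$. Moreover, if $\|z\|=1$ and $R>0$, then*
$$\|N(Rz+r)-z\|\le2(\|r\|+1)/R.$$

*Proof.* The text contributes a vector of norm at most $K$ to each head. The remainder is therefore at most $K+L(\sqrt HK^2+K+2)\le4K^4$. For the second claim, apply $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|b\|$ to $a=(Rz+r,1)$ and $b=(Rz,0)$. ∎

An **experiment** is a text of at most two tokens together with a prefix. Its **magnitude** is a bound $B\ge1$ on the norms of its prefix vectors.

A quantity determined by an experiment is **observable** if, for every $0<\delta<1/2$, it can be computed to within $\delta$, with probability $1-\delta$, in time $\mathrm{poly}(D,\log(KB/\delta))$. The calls must have magnitude $\mathrm{poly}(KB/\delta)$, and any logits are needed only to accuracy $1/\mathrm{poly}(KB/\delta)$. For quantities determined by the model alone, take $B=1$.

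We use two rules.

- **Limits.** Suppose $a_R$ is observable in an experiment of magnitude $\mathrm{poly}(KBR)$, and $\|a_R-a\|\le\mathrm{poly}(KB)/R$. Then $a$ is observable, by taking $R=\mathrm{poly}(KB)/\delta$. We write $a_R\to a$ for convergence at this rate.
- **Stable maps.** Apply an efficiently computable map to $\mathrm{poly}(D)$ observables. If it is $\mathrm{poly}(KB)$-Lipschitz within distance $1/\mathrm{poly}(KB)$ of their true values, the result is observable. Solving a linear system with singular values between $1/\mathrm{poly}(K)$ and $\mathrm{poly}(K)$ is an example.

Each rule increases the exponents by a constant factor. We will nest them only a bounded number of times, independently of $L$. Round-off is set to zero until Appendix B.

### 3.2 Reading Queries

Put $M_l=W_Q^{(l+1)}$ for $0\le l<L$ and $M_L=U$, and define
$$y^{(l)}=M_lN(x_n^{(l)}).$$
Thus $y^{(L)}$ is the logit vector. For $l<L$, the vector $y^{(l)}$ lists the last-position queries of layer $l+1$, up to the known rotation $\Theta_n$.

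**Lemma 3.2.** *If $l<L$ and the prefix of an experiment lies in layers $1,\dots,l$, then $y^{(l)}$ is observable from greedy tokens.*

*Proof.* Fix a head $h$ of layer $l+1$. Let $q$ be its last query and $Z=Z_n^h$. Neither depends on the prefix of that layer. We measure a coordinate $\rho=q_i/K\in[-1,1]$.

For a threshold $\theta\in[-2,2]$, give the head the four pairs
$$(\pm\kappa+e_i/K,\ Re_1),\qquad(\pm\kappa,\ -Re^\theta e_1).\tag{3}$$
Here $\kappa=K\sqrt{d_h}\,g/\eta$, with $g$ uniform in $[-1,1]^{d_h}$. With probability at least $1-\eta$ we have $|q\cdot g|\ge\eta\|q\|_\infty$. Then $|q\cdot\kappa|\ge K\|q\|$, which bounds every text logit. Since $n\le2$,
$$Z\le2A,\qquad A=e^{q\cdot\kappa}+e^{-q\cdot\kappa}.\tag{4}$$
By (2), the prefix part of the head is $R\lambda e_1$, where
$$\lambda=\frac{A(e^\rho-e^\theta)}{A(e^\rho+1)+Z}.$$
So $\lambda$ has the sign of $\rho-\theta$, and $|\lambda|\ge|\rho-\theta|/50$.

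Let $\omega=W_O^he_1/\|W_O^he_1\|$. Suppose $|\rho-\theta|\ge\delta$. By Lemma 3.1, for a suitable $R=\mathrm{poly}(KB)/\delta$ the logits are within $K^{-2}/4$ of $\mathrm{sign}(\rho-\theta)\,U\omega$. By (R2), the entries of $U\omega$ are at least $K^{-2}$ apart. Hence the output token is the maximizer of $U\omega$ if $\rho>\theta$, and its minimizer if $\rho<\theta$. In either case it leads by at least $K^{-2}/2$.

The calls with $\theta=\pm2$ identify these two tokens. Now bisect $[-1,1]$. An answer can be wrong only when $|\theta-\rho|<\delta$, so $\rho$ stays within $\delta$ of the current interval. After $O(\log(1/\delta))$ calls it is known to within $2\delta$. Repeat for all $i$ and $h$, with $\delta$ rescaled and $\eta$ small enough for a union bound. ∎

### 3.3 Writing Attention Outputs

Lam et al. build one dedicated key for each query, using the weights. Lemma 3.2 lets us do this without them.

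**Lemma 3.3.** *Fix an experiment whose prefix lies below layer $l$. Suppose that, for some $\gamma=1/\mathrm{poly}(K)\le1$, all queries of layer $l$ have norm at least $\gamma$, and any two that share a prefix list have unit directions at least $\gamma$ apart. Given targets of norm at most $B'\ge1$, one can compute a prefix for layer $l$ that puts every $o_t^h$ within $\delta$ of its target. It has one pair per query, its values are the targets, and its keys have norm $\mathrm{poly}(K)\log(B'/\delta)$.*

*Proof.* The queries are observable by Lemma 3.2; for the first position, use the one-token text. Estimate each direction to within $\gamma^2/8$. Use the estimate, multiplied by $4\gamma^{-3}(K^2+T)$, as that query's key.

A query $q$ has inner product at least $\|q\|(1-\gamma^2/8)$ with its own estimate, and at most $\|q\|(1-3\gamma^2/8)$ with any other. Text logits are at most $K^2$. Its own key therefore leads every other key by at least $T$. The output error is at most $2(B'+K)(2H+2)e^{-T}$. Take $T=O(\log(KB'/\delta))$. ∎

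## 4 Algorithms

We now give the recovery procedure. The layer $l$ ranges over $1,\dots,L-1$ for greedy tokens and over $1,\dots,L$ for logits.

**Step 1: Send a chosen vector to every layer.** Write $W=W_O^{(1)}$. By (R3), Lemma 3.3 applies in layer 1 to each one-token text and to the text $(1,2)$, with $\gamma=K^{-3}$. On the text $(1)$, write $o_1=Rv$, where $1\le\|v\|\le2$. Lemma 3.1 gives
$$y^{(1)}\to\phi(v):=M_1Wv/\|Wv\|.$$
For $i\ne j$,
$$\phi(e_i+e_j)=\frac{\|We_i\|}{\|W(e_i+e_j)\|}\phi(e_i)+\frac{\|We_j\|}{\|W(e_i+e_j)\|}\phi(e_j).\tag{5}$$
By (R1) and (R2), this is a stable linear system for the two coefficients, and both lie between $1/\mathrm{poly}(K)$ and $\mathrm{poly}(K)$. Taking ratios and polarizing gives $W^\top W/\|We_1\|^2$. Its positive square root $W/\|We_1\|$ is therefore observable.

Given unit vectors $z_t$, we can now write $o_t=R\|We_1\|W^{-1}z_t$, up to error $1$, on the text $(1)$ or $(1,2)$. Call this **broadcasting** $z_t$ at strength $R$. By Lemma 3.1,
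$$N(u_t^{(j)})\to z_t,\qquad N(x_t^{(j)})\to z_t$$
for every $j\ge1$ before the next prefixed layer.

**Step 2: Read hidden states.** Broadcasting $e_i$ gives $y^{(l)}\to M_le_i$, so $M_l$ is observable. Then $z=N(x_n^{(l)})=M_l^+y^{(l)}$ is observable in any experiment whose prefix lies in layers $1,\dots,l$. So is
$$x_n^{(l)}=z/\sqrt{1-\|z\|^2},$$
because $1-\|z\|^2=(1+\|x_n^{(l)}\|^2)^{-1}\ge1/\mathrm{poly}(KB)$.

**Step 3: Recover $W_O$.** We fix a one-token **base experiment** for each layer. For $l=1$, it is the text $(1)$ with no prefix.

For $l\ge2$, let $q^*\in\mathbb R^d$ have $h$-th block $(\cos(h/H),\sin(h/H),0,\dots,0)$. Broadcast the unit vector along $(W_Q^{(l)})^{-1}q^*$ at a sufficiently large fixed strength $\mathrm{poly}(K)$. The queries of layer $l$ then satisfy the hypothesis of Lemma 3.3.

In the base experiment, write $o_1=Re_i$ in layer $l$. Then $x_1^{(l)}/R\to W_O^{(l)}e_i$.

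**Step 4: Recover $E$ and $W_Q^{(1)}$.** On the text $(\mathtt a)$, write $o_1=Re_1$ in layer 1, up to error $1/R$. Then
$$x_1^{(1)}-RWe_1\to E_{\mathtt a}+f_1(We_1/\|We_1\|).$$
The last term does not depend on $\mathtt a$, so $\Delta_{\mathtt a}=E_{\mathtt a}-E_1$ is observable. So is $y_{\mathtt a}=M_0N(E_{\mathtt a})$, by Lemma 3.2. Consider the homogeneous linear system
$$(X\Delta_{\mathtt a}+\xi)\wedge y_{\mathtt a}=0\qquad(\mathtt a\in\mathcal V)$$
in $X\in\mathbb R^{d\times d}$ and $\xi\in\mathbb R^d$. The well-conditioned substitution $X=M_0F$, $\xi=M_0(FE_1+\beta)$ turns its left side into
$$\frac{M_0\big[(FE_{\mathtt a}+\beta)\wedge E_{\mathtt a}\big]M_0^\top}{\sqrt{1+\|E_{\mathtt a}\|^2}}.$$
By (R4), the kernel is spanned by $(M_0,M_0E_1)$, and all other singular values are at least $1/\mathrm{poly}(K)$. Hence $E_1=X^{-1}\xi$ is observable from a unit kernel vector, and so is $E$.

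The matrix with columns $N(E_{\mathtt a})$ has $d$-th singular value at least $1/(2K^2)$. The vectors $y_{\mathtt a}$ therefore give $M_0=W_Q^{(1)}$.

**Step 5: Evaluate $f_l$.** Given $\|z\|\le1$, put $u=N^{-1}((1-1/R)z)$, so that $\|u\|\le\sqrt R$. In the base experiment, $x_1^{(l-1)}$ is observable by Step 2 or Step 4. Write
$$o_1=(W_O^{(l)})^{-1}(u-x_1^{(l-1)})$$
up to error $1/R$. Then $\|u_1^{(l)}-u\|\le K/R$, and therefore $x_1^{(l)}-u\to f_l(z)$.

**Step 6: Recover $W_K$.** Fix a head $h$ of layer $l$ and an experiment with prefix below layer $l$. Suppose the last-position logits of this head have absolute value at most $\log K$. Give every head of layer $l$ the single pair $(0,Re_1)$. The $h$-th block of $W_O^{-1}x_n^{(l)}/R$ tends to $e_1/(1+Z_n^h)$, so $Z_n^h$ is observable.

If the normalized inputs of the layer are $(z_1,z_2)$, then $Z_2^h=e^s+e^{s'}$, where
$$s=(W_Q^hz_2)^\top\Theta_2^\top\Theta_1W_K^hz_1,\qquad s'=(W_Q^hz_2)^\top W_K^hz_2.$$
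A one-token experiment with input $z_2$ gives $e^{s'}$. Since $e^s\ge1/K$, subtraction makes $s$ observable.

For $l=1$, condition (R3) permits all pairs $(z_1,z_2)=(N(E_{\mathtt a}),N(E_{\mathtt b}))$. By (R2), the resulting values of $s$ determine $W_K^h$ stably.

For $l\ge2$, let $q^\circ$ have $h$-th block $K^{-3}e_j$, one other block $e_1$, and zeros elsewhere. Broadcast $z_1=e_i$ and the unit vector $z_2$ along $W_Q^{-1}q^\circ$. Then $W_Q^hz_2=\alpha e_j$, with an observable $\alpha\in[K^{-4}/2,K^{-2}]$. The limiting logits have absolute value at most $1/K$, so the measurement applies. The number $s/\alpha$ is the $(j,i)$ entry of $\Theta_2^\top\Theta_1W_K^h$.

**Step 7: Recover $W_V$.** For $l\ge2$, broadcast $e_i$ on one token, with no other prefix. Then
$$x_1^{(l)}-x_1^{(l-1)}\to W_OW_Ve_i+f_l(e_i),$$
which gives $W_Ve_i$ by Steps 3 and 5.

For $l=1$, take the text $(\mathtt a)$ and give every head the pair $(0,Re_1)$. The numbers $Z_h=Z_1^h\in[1/K,K]$ are observable by Step 6. So is $\omega=\sum_hW_O^he_1/(1+Z_h)$, whose norm is at least $1/\mathrm{poly}(K)$. By (2),
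$$x_1^{(1)}-R\omega-E_{\mathtt a}-f_1(\omega/\|\omega\|)\to\sum_h\frac{Z_h}{1+Z_h}W_O^hW_V^hN(E_{\mathtt a}).$$
Inverting $W_O$ and varying $\mathtt a$ gives each $W_V^h$.

Appendix B completes the proof of Theorem 2.1. Appendix C uses Step 5 to recover the feed-forward weights.

## 5 Extension to Grouped-Query Attention

In grouped-query attention (GQA; Ainslie et al., 2023), each group of $G\ge2$ heads shares its keys, values and prefix list. For this architecture, the separation in (R3) is required between all $2G$ queries of a group. Our proof of Proposition 2.4 covers this version.

**Theorem 5.1.** *The statements about logits in Theorems 2.1, 2.2 and 2.3(a) hold for GQA, as does Theorem 2.3(b). Recovery is up to the order of the heads in each group, and calls use at most $\max(4,2G)$ pairs per group.*

*Proof.* Only Lemma 3.2 needs a separate prefix list for each head, so we replace it.

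**Reading a calibrated layer.** Call a layer calibrated if, for each head, we can observe
$$m_h=UW_O^he_1/\|W_O^he_1\|,\qquad m_h'=UW_O^he_2/\|W_O^he_1\|.$$
Give a group the keys in (3), with value $Re_1$ on the first two and $Re_2$ on the last two. Let $\rho_h$ be the $i$-th coordinate of the query of head $h$, divided by $K$. By (4), the prefix part of that head is $R\mu_h(e^{\rho_h}e_1+e_2)$ with $\mu_h\in[1/6,1]$. The logits thus tend to
$$\sum_h\mu_h'(e^{\rho_h}m_h+m_h'),\qquad 1/\mathrm{poly}(K)\le\mu_h'\le\mathrm{poly}(K).$$
By (R2), the $2G$ coefficients can be solved for stably. Their ratios give every $\rho_h$.

**Calibrating a layer.** Suppose we have a one-token experiment, with prefix below the layer, in which the queries $q_h$ of a group satisfy $\|q_h\wedge q_{h'}\|\ge1/\mathrm{poly}(K)$. Draw standard Gaussian vectors $g,g'$ and put $\pi_h=(q_h\cdot g,q_h\cdot g')\in\mathbb R^2$. We have $\det(\pi_h,\pi_{h'})=g^\top(q_h\wedge q_{h'})g'$. By Fact D.1, with high probability the lengths of the $\pi_h$ and the angles between them are at least $1/\mathrm{poly}(K)$.

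Divide the circle into dyadic arcs, from length $\pi/4$ down to a length below these angles. Use a random offset, so that with high probability every direction $\pi_h$ is at least $1/\mathrm{poly}(K)$ from every endpoint.

To test an arc with center $\theta$ and length $\Delta$, use the keys
$$A(g\cos\theta'+g'\sin\theta'),\qquad\theta'\in\{\theta,\ \theta-\Delta,\ \theta+\Delta,\ \theta+\pi\}.$$
The logit of head $h$ on such a key is $A\|\pi_h\|\cos(\theta'-\arg\pi_h)$. The largest of the four cosines is at least $\sin(\Delta/2)$. For $A=\mathrm{poly}(K)\log R$, the prefix therefore dominates the text. Up to error $1/R$, the weight on the first key is $1$ if $\arg\pi_h$ lies in the arc, and $0$ otherwise.

Give the first key the value $\pm Re_1$ and the others $Re_2$. If the arc is empty, the two signs give the same limiting logits. Otherwise the limits differ by at least $1/\mathrm{poly}(K)$, by (R2). Subdividing only occupied arcs isolates all heads in $O(G\log K)$ tests.

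For an arc containing only head $h$, use the value $Rv$ on the first key and zero on the others. The logits tend to $UW_O^hv/\|W_O^hv\|$. Taking $v=e_1,e_2,e_1+e_2$ and arguing as in (5) gives $m_h$ and $m_h'$.

**Order of operations.** Calibrate layer 1 using (R3). Perform Step 1 with $y^{(L)}$ in place of $y^{(1)}$. Next broadcast a normalized Gaussian vector. By (R2) and Fact D.1, it separates the queries in all later layers with high probability, so these layers can be calibrated. Steps 2–7 and Appendices B and C then apply as before. ∎

## 6 Conclusions

For regular pre-norm Transformers, the freedom to choose a prefix gives access to the layers one at a time, and output tokens suffice to exploit it. Keeping the weights frozen and hidden therefore does not by itself protect them when the KV cache is writable. Our algorithm depends on large cache values, so bounding those values blocks it.

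We leave open the recovery of the last layer from greedy tokens, the treatment of QK-Norm, and the power of bounded prefixes combined with precise logits.

## A Counterexamples

**Example 1 (large prefix values are necessary).** Fix a bound $B_0$. Choose all weights except $E$ so that $Ue_1$ has a unique largest entry, and put every embedding within distance $1$ of $Me_1$.

The proof of Lemma 3.1 shows that $\|x_n^{(L)}-Me_1\|$ is bounded independently of $M$. This holds for every text and every prefix with values of norm at most $B_0$. For large $M$, all such calls return the same greedy token.

The same is true on an open set of weights, almost all of which are regular by Proposition 2.4. Greedy answers to texts and bounded prefixes cannot distinguish any two of these models.

**Example 2 (greedy tokens cannot give $U$).** Replacing $U$ by $2U$ changes no greedy answer.

**Example 3 (a rank condition is necessary).** If $W_O^{(l)}=0$, no call depends on the query, key or value matrices of layer $l$.

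## B Proof of the Main Theorem

*Proof of Theorem 2.1.* Section 4 shows that all the stated quantities are observable. Each step nests a bounded number of earlier steps, and no step recurses over layers. All exponents are therefore absolute. A call that reads $y^{(l)}$ has a prefix only in layers $1$, $l$ and $l+1$, with at most four pairs per head. It remains to treat round-off.

Consider an experiment of magnitude $B$ in which $y^{(l)}$ is read. Layers $1$ and $l$ are $\mathrm{poly}(KB)$-Lipschitz in the maximum norm over positions. Any layers between them carry no prefix and receive a broadcast, whose strength $R$ we may take to exceed any fixed $\mathrm{poly}(K)$.

By Lemma 3.1, both the exact and the perturbed states in those layers lie in balls on which $\|x\|\ge R/(2K)$. The derivative of $N$ has norm at most $1/\|x\|$. Each intermediate sublayer is thus $(1+\mathrm{poly}(K)/R)$-Lipschitz on these balls. The product of at most $2L$ such constants is at most $2$. Round-off therefore changes $y^{(l)}$, and all inputs of layer $l+1$, by at most $\mathrm{poly}(KB)\tau$.

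In Lemma 3.2, this changes $\lambda$ by at most $\mathrm{poly}(KB/\delta)\tau$. For small enough $\tau$ the change is below $\delta/100$, so $\lambda$ keeps its sign and at least half its size whenever $|\rho-\theta|\ge\delta$. Errors in layers $l+1,\dots,L$ are already included in Lemma 3.1, and the error in the logits is below the winning margin. The measurements of Section 5 are stable for the same reasons.

Every magnitude and inverse accuracy used is $\mathrm{poly}(K/\varepsilon)$. Hence $\tau=(\varepsilon/K)^C$ suffices for an absolute constant $C$. ∎

## C Recovering the Feed-Forward Weights

### C.1 Proof of Theorem 2.2

In this proof, $\mathrm{poly}$ means $\mathrm{poly}(D,\nu,\log K)$. Continued fractions recover a rational of $\mathrm{poly}$ bits from an approximation of accuracy $2^{-\mathrm{poly}}$. Theorem 2.1 reaches that accuracy in $\mathrm{poly}$ time.

**Rational coordinates.** Let $W=W_O^{(1)}$. The matrices
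$$\Gamma=W^\top W,\quad W^{-1}E,\quad W_QW,\quad W_KW,\quad W_VW,\quad W^{-1}W_O,\quad UW$$
are unchanged by an orthogonal change of basis. They are therefore rational with $\mathrm{poly}$ bits, and we recover exactly those that Theorem 2.1 covers. Since $W=\Gamma^{1/2}$, they describe the corresponding weights exactly.

Likewise $g(y)=W^{-1}f_l(Wy)$ has the form (1) with rational weights of $\mathrm{poly}$ bits. It remains to find $g$.

**A normal form.** We have $\mathrm{silu}(t)=t/2+\psi(t)$, where
$$\psi(t)=\frac t2\tanh\frac t2=\sum_{k\ge1}\beta_kt^{2k},\qquad\beta_k=\frac{(4^k-1)B_{2k}}{(2k)!}\ne0,$$
and the $B_{2k}$ are Bernoulli numbers. Merge neurons whose gate vectors agree up to sign, and discard vanishing terms. This gives
$$g(y)=Q(y)+\sum_{j=1}^J\psi(a_j\cdot y)\,C_jy,\qquad J\le w.\tag{6}$$
Here $Q$ is a homogeneous quadratic map, the $C_j$ are nonzero matrices, and the $a_j$ are nonzero and distinct up to sign. All have $\mathrm{poly}$ bits.

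**Exact Taylor coefficients.** Let $p$ be a rational vector of $\mathrm{poly}$ bits. The function $t\mapsto g(tp)$ is holomorphic and bounded by $2^{\mathrm{poly}}$ on a disc of radius $2^{-\mathrm{poly}}$.

For $k\le4w+1$, its $k$-th divided difference at $0,\zeta,\dots,k\zeta$ is within $2^{\mathrm{poly}}\zeta$ of its $k$-th Taylor coefficient. Evaluation errors are multiplied by at most $(2/\zeta)^k$. The coefficient is a rational vector of $\mathrm{poly}$ bits, so a suitable $\zeta=2^{-\mathrm{poly}}$ and Step 5 give it exactly. We thus obtain $Q(p)$, and hence $Q$, as well as
$$m_k=\sum_j(a_j\cdot p)^{2k}C_jp\qquad(1\le k\le2w).$$

**Separating the terms.** Call $p$ *good* if the numbers $\lambda_j=(a_j\cdot p)^2$ are distinct and nonzero and every $C_jp\ne0$. For a polynomial $\chi(X)=\sum_i\chi_iX^i$ of degree at most $w$,
$$\sum_i\chi_im_{k+i}=\sum_j\lambda_j^k\chi(\lambda_j)C_jp.$$
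If $p$ is good, the Vandermonde determinant shows that this vanishes for $k=1,\dots,w$ exactly when every $\chi(\lambda_j)=0$. Linear algebra finds the monic solution of least degree, which is $\prod_j(X-\lambda_j)$. Its rational roots can be found in polynomial time. A Vandermonde system then gives the vectors $C_jp$.

Take $p=(1,M,\dots,M^{d-1})$ with $M=2^{\mathrm{poly}}$. By Cauchy's root bound, none of the forms $a_j$, $a_j\pm a_{j'}$ $(j\ne j')$ or nonzero rows of $C_j$ vanishes at $p$. So $p$ is good.

These nonzero values are rationals of $\mathrm{poly}$ bits. For a small enough $\eta=2^{-\mathrm{poly}}$, each $p+\eta e_i$ is therefore also good, and it preserves the signs of the $a_j\cdot p$ and the order of their absolute values. Match the terms at these $d+1$ points by that order. Since $\psi$ is even, we may assume $a_j\cdot p>0$. Positive square roots and differences now give $a_j$ and $C_j$ exactly.

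Finally, (6) is itself a SwiGLU map of polynomial width, because $t=\mathrm{silu}(t)-\mathrm{silu}(-t)$ and $2\psi(t)=\mathrm{silu}(t)+\mathrm{silu}(-t)$. ∎

### C.2 Proof of Theorem 2.3

**(a)** The sixth derivatives of $f_l$ are bounded by $\mathrm{poly}(K)$ on the unit ball. By Step 5 and finite differences, its derivatives of order at most five at the origin are observable.

Put $\alpha_i=a_i\otimes a_i$ and $\beta_i=a_i\otimes b_i+b_i\otimes a_i$. Since $\mathrm{silu}(t)=t/2+t^2/4-t^4/48+O(t^6)$, the derivatives of orders two, three and five are known nonzero multiples of
$$T_2=\sum_i\beta_i\otimes c_i,\qquad T_3=\sum_i(\alpha_i\otimes b_i+\beta_i\otimes a_i)\otimes c_i,$$
$$T_5=\sum_i\big[\alpha_i\otimes\alpha_i\otimes b_i+(\alpha_i\otimes\beta_i+\beta_i\otimes\alpha_i)\otimes a_i\big]\otimes c_i.$$

Draw standard Gaussian vectors $\xi,g,g'$. By (R5), the vectors $a_i,b_i,c_i$ have norm at least $1/\mathrm{poly}(K)$. By Fact D.1, with high probability all the numbers
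$$a_i\cdot\xi,\quad b_i\cdot\xi,\quad c_i\cdot g,\quad c_i\cdot g',\quad g^\top(c_i\wedge c_j)g'\quad(i\ne j)$$
have absolute value between $1/\mathrm{poly}(K)$ and $\mathrm{poly}(K)$.

Contracting the last two indices of $T_5$ with $\xi$ and $g$ gives the $d^2\times d^2$ matrix
$$X(g)=P\ \mathrm{diag}_i\left[(c_i\cdot g)\begin{pmatrix}b_i\cdot\xi&a_i\cdot\xi\\a_i\cdot\xi&0\end{pmatrix}\right]P^\top.$$
It has rank $2w$, with nonzero singular values at least $1/\mathrm{poly}(K)$. Its pseudoinverse is thus observable by a truncated singular value decomposition. So is
$$X(g')X(g)^+=P\ \mathrm{diag}_i(\lambda_iI_2)\ P^+,\qquad\lambda_i=\frac{c_i\cdot g'}{c_i\cdot g}.$$

The numbers $0,\lambda_1,\dots,\lambda_w$ are at least $1/\mathrm{poly}(K)$ apart. The columns of $P$, with an orthonormal basis of their orthogonal complement, form an eigenbasis of condition number $\mathrm{poly}(K)$. Hence the resolvent has norm $\mathrm{poly}(K)$ on circles separating the eigenvalues. The contour formula for spectral projectors shows that the projector $\Pi_i$ belonging to $\lambda_i$ is observable.

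This projector fixes $\alpha_i,\beta_i$ and annihilates $\alpha_j,\beta_j$ for $j\ne i$. Applying it to the first two indices of $T_2$ and $T_3$ isolates their $i$-th terms. We obtain the polynomials
$$r_1(z)=c_i(a_i\cdot z)(b_i\cdot z),\qquad r_2(z)=c_i(a_i\cdot z)^2(b_i\cdot z).$$
Within distance $1/\mathrm{poly}(K)$ of $\xi$, the formulas
$$a_i\cdot z=\frac{r_1(z)\cdot r_2(z)}{\|r_1(z)\|^2},\qquad c_ib_i^\top z=\frac{r_1(z)}{a_i\cdot z}$$
are stable. Evaluating them at $\xi$ and at $\xi+\eta e_j$, with $\eta=1/\mathrm{poly}(K)$, gives $a_i$ and $c_ib_i^\top$.

**(b)** Every token has probability $\Omega(K^{-3})$. Whenever the algorithm relies on an answer, the logits of repeated calls lie within the permitted error of one fixed vector. By Azuma's inequality, centered logarithms of the frequencies in $\mathrm{poly}(K/\varepsilon)$ samples estimate that vector to accuracy $1/\mathrm{poly}(K/\varepsilon)$. This is all that Theorem 2.1 and part (a) require.

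**(c)** The winning token in Lemma 3.2 leads by $K^{-2}/2$, whatever accuracy is sought. It is therefore the most frequent token among $\mathrm{poly}(K)\log(1/\delta)$ samples, with probability $1-\delta$. So for any constant $C'$, sampled tokens give $E$ and the first $L-1$ layers to accuracy $\varepsilon K^{-C'L}$ in polynomial time.

Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$ in every dimension. Each layer is thus $\mathrm{poly}(K)$-Lipschitz in its weights and inputs, in the maximum norm over positions, regardless of the text length. For large $C'$, the error entering the last layer is at most $\varepsilon/\mathrm{poly}(K)$. Part (b) gives the last layer and $U$ to accuracy $\varepsilon/\mathrm{poly}(K)$, which completes the proof. ∎

## D Regularity of Perturbed Weights

Carbery and Wright (2001) proved that a nonzero polynomial $p$ of degree at most $r$ in a standard Gaussian vector satisfies
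$$\Pr\big[|p|\le t\,(\mathbb Ep^2)^{1/2}\big]\le Crt^{1/r}\qquad(t>0),$$
with $C$ absolute. We use the following consequence.

**Fact D.1.** *Let $p$ have degree $r\ge1$ and a degree-$r$ coefficient of absolute value at least $c$. Let $X$ be Gaussian, with any mean and covariance at least $\sigma^2I$. Then $|p(X)|\ge c\sigma^r(\eta/Cr)^r$ with probability at least $1-\eta$.*

*Proof.* Write $X=Y+\sigma g$, with $g$ standard Gaussian and independent of $Y$, and condition on $Y$. The Hermite expansion in $g$ gives $(\mathbb Ep^2)^{1/2}\ge c\sigma^r$. ∎

*Proof of Proposition 2.4.* Here $\mathrm{poly}$ means $\mathrm{poly}(K_0/(\sigma\eta))$, and a number is *non-small* if its absolute value is at least $1/\mathrm{poly}$. We apply Fact D.1 polynomially many times, in bounded degree, and take a union bound. A homogeneous polynomial of bounded degree that is non-small at a point with bounded coordinates has a non-small coefficient, so the fact applies to it. Gaussian tail bounds give (R1) and the upper bounds in (R5).

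**(R2).** In a perturbed square matrix, the distance from each row to the span of the others is non-small, by the case $r=1$. Hence the least singular value is non-small. Apply this to $W_Q$, $W_O$, the first $d$ columns of $E$, and the row differences $U_i-U_{d+1}$ for $i\le d$, conditioning on $U_{d+1}$ before centering. A difference of two entries in a column of $UW_O$ is a quadratic polynomial with coefficients $\pm1$, so it is non-small.

**(R3).** The logit bound holds because $K\ge e^\Lambda$. For $(h,\mathtt a)\ne(h',\mathtt b)$, the $(1,2)$ entry of
$$\Theta_tW_Q^hE_{\mathtt a}\wedge\Theta_{t'}W_Q^{h'}E_{\mathtt b}$$
is a homogeneous quartic in the weights. It equals $1$ for bounded weights that make the two vectors $e_1$ and $e_2$. It is therefore non-small, and normalization changes it by at most a $\mathrm{poly}$ factor.

**(R4).** Change basis so that $E_i=e_i$ for $i\le d$. This changes both sides of (R4) by $\mathrm{poly}$ factors. Conditionally on the basis, the next three embeddings $v^1,v^2,v^3$ are independent Gaussians with covariance at least $I/\mathrm{poly}$. Put
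$$t_{ri}=\frac{1-\sum_jv_j^r}{v_i^r},\qquad\pi_i=(t_{1i}-t_{2i},\ t_{1i}-t_{3i})\in\mathbb R^2.$$
All $v_i^r$ are non-small, so $|t_{ri}|\le\mathrm{poly}$. For $i\ne j$, clearing denominators in $\det(\pi_i,\pi_j)$ gives an integer polynomial of degree at most six. It is nonzero, because for $d\ge3$ the six numbers $t_{ri},t_{rj}$ can take arbitrary nonzero values. So all these determinants are non-small.

Given $F$ and $\beta$, let $\zeta$ be the maximum in (R4), and write $\approx$ for equality up to $\mathrm{poly}\cdot\zeta$. There are scalars with $Fe_i+\beta\approx\lambda_ie_i$ and $Fv^r+\beta\approx\mu_rv^r$. Substituting the first relation into the second and taking the $i$-th coordinate gives
$$\lambda_i+t_{ri}\beta_i\approx\mu_r.$$
Thus $\beta_i\pi_i\approx(\mu_1-\mu_2,\mu_1-\mu_3)\approx\beta_j\pi_j$. The determinant bound forces $\beta\approx0$. Then $\lambda_i\approx\mu_1$ for every $i$, and $F\approx\mu_1I$.

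**(R5).** The wedges $c_i\wedge c_j$ are non-small by the case $r=2$. For $P$, fix a neuron and condition on the others. Let $\Pi$ be the orthogonal projector onto the symmetric tensors orthogonal to their columns. Then
$$\mathrm{tr}\,\Pi\ge d(d+1)/2-2w\ge2d.$$
Put $\mathcal L_a(b)=\Pi(a\otimes b+b\otimes a)$.

The projectors onto the $d$ subspaces $\{e_j\otimes b+b\otimes e_j:b\in\mathbb R^d\}$ sum to at least the identity on symmetric tensors. So the compression of $\Pi$ to one of these subspaces has trace at least $2$. Its eigenvalues lie in $[0,1]$, so the second largest is at least $1/d$. For this $j$, the second singular value of $\mathcal L_{e_j}$ is at least $d^{-1/2}$.

The sum of the squared $2\times2$ minors of $\mathcal L_a$ is therefore a homogeneous quartic in $a$ that is non-small at $e_j$. By polarization, $\|\Pi(a\otimes a)\|^2$ is also non-small at some bounded point. For the perturbed $a$, both $\|\Pi(a\otimes a)\|$ and the second singular value of $\mathcal L_a$ are thus non-small.

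Condition on this $a$. The component of $\mathcal L_a(b)$ orthogonal to $\Pi(a\otimes a)$ is a linear function of $b$ with non-small operator norm, so it is non-small for the perturbed $b$. Hence the neuron's two columns have a non-small least singular value after projection by $\Pi$. It follows that $\|Px\|\ge\|x_i\|/\mathrm{poly}$ for each two-coordinate block $x_i$ of $x$, which proves (R5).

Finally, letting $\eta\to0$ shows that the weights satisfying the conditions for no finite $K$ have Gaussian measure zero, and hence Lebesgue measure zero. ∎

## E Relationship to Earlier Work

**Prefixes.** Overriding a head with dedicated keys is due to Lam et al. (2026). The split of a head's output into a prefix part and a rescaled text part was emphasized by Petrov et al. (2024a). What we add is the comparator (3), which removes the need to know the weights, and the reduction to single layers that it makes possible.

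**Learning by intervention.** Prefix calls resemble the value injection queries of Angluin et al. (2009), where a learner sets internal wires of a circuit and sees only its output. They reach every layer, which queries on input embeddings do not, so our results do not subsume results for such queries. Inverting a two-point softmax and bisecting on binary answers appear, for one head, in Bhattamishra et al. (2026). Large inputs under which the layers contribute in parallel are used in arXiv:2612.28787, and we claim no novelty for Lemma 3.1.

**Algebraic tools.** Step 4 is the direct linear transformation of projective geometry (Hartley and Zisserman, 2004). Appendix C.1 uses Prony's method in the manner of Ben-Or and Tiwari (1988). Appendix C.2 is a block form of Jennrich's algorithm (Leurgans et al., 1993), applied to derivative tensors as in Janzamin et al. (2015). The leave-one-out argument in Appendix D follows Bhaskara et al. (2014).
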